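# Kummer's Linear Rate in an Unknown Norm Is Optimal for Superpolynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kummer's convergence theorem for Newton's method with non-differentiable functions needs an approximation condition at the solution only. It yields a linear rate $q$ in a norm which the algorithm never uses. We ask whether some other method can do better without knowing this norm.

Let $1/2\le q<1$, $0<\eta\le 1/2$ and $n\ge C(\eta^{-1}\log(N/\eta))^4$. We construct random piecewise smooth equations in $\mathbb R^n$ that satisfy Kummer's condition globally, in a norm within a factor $1\pm\eta$ of the Euclidean one. With probability at least $1-1/N$, any given method still has error at least $(1-\eta)q^k$ after $k$ steps, for all $k\le N$. The method may be randomized, and in each step it may evaluate the function and all its generalized derivatives at $N$ points. For fixed $\eta$, the rate $q^k$ is therefore optimal for $\exp(cn^{1/4})$ steps. If the norm is known, $O(n^2\log\frac{2}{(1-q)\varepsilon})$ function values suffice for accuracy $\varepsilon$. The result concerns the condition at the solution, and not contractions in the two-point sense.

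**Keywords.** Newton's method, Lipschitz functions, continuous selections, speed of convergence, quasi-contractions, oracle complexity

## 0. Introduction

We consider the equation

$$f(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and has a zero $\bar x$. Kummer (1988) replaced the derivative in Newton's method by a multifunction $G$ whose values are sets of linear operators.

**ALG 1.** Given $x^k$, take some $A\in G(x^k)$ and put $x^{k+1}=x^k-A^{-1}f(x^k)$.

His Theorem 1 involves two constants. The first, $c$, measures the error of the linearization relative to the distance from $\bar x$. The second, $\bar l$, is a constant of regularity. If $c\bar l<1$, then ALG 1 converges locally with asymptotic factor at most $c\bar l$.

The case $c=0$ developed into the theory of semismooth Newton methods (Qi and Sun 1993; Klatte and Kummer 2002). However, Kummer's counterexample shows that Clarke's Jacobian may fail even at a regular zero, and he names the search for a suitable, computable $G$ as the main difficulty.

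Suppose that we have some admissible $G$, but that $c\bar l$ is close to 1. Can a better $G$, or an entirely different method, be found from the values and derivatives of $f$?

The question already arises for $G\equiv\{\mathrm{Id}\}$. Here $\bar l=1$, and Kummer's hypothesis with $c=q<1$, imposed globally, reads

$$\|f(x)-(x-\bar x)\|\le q\,\|x-\bar x\|\qquad\text{for all }x. \tag{2}$$

In other words, $T=\mathrm{Id}-f$ satisfies $\|T(x)-\bar x\|\le q\|x-\bar x\|$. ALG 1 iterates $T$. If $x^0=0$ and $\|\bar x\|\le1$, it gives $\|x^k-\bar x\|\le q^k$.

The norm occurs in (2), but it does not occur in ALG 1. Thus ALG 1 works as soon as (2) holds in *some* norm. The answer to our question depends on whether this norm is known.

**I.** *The norm is known.* Then $O(n^2\log\frac2{(1-q)\varepsilon})$ values of $f$ give the accuracy $\varepsilon$ (Proposition 4). For $q$ near 1 this is far better than ALG 1.

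**II.** *The norm is known only to lie within one percent of the Euclidean norm*, and $q\ge1/2$. Then, for $k\le\exp(cn^{1/4})$ and large $n$, no method can guarantee an error below $0.99\,q^k$ after $k$ steps (Theorem 1). This remains true when $f$ is a continuous selection of finitely many $C^\infty$ functions and is affine near $\bar x$.

Statement II is our main result. For suitable $q$, halving the error takes polynomially many evaluations in case I and $\exp(\Omega(n^{1/4}))$ evaluations in case II.

Some remarks on earlier work are in order. Sharp lower bounds for fixed point iterations are known when the dimension exceeds the number of steps (Nemirovsky and Yudin 1983; Park and Ryu 2022). With many more steps than dimensions, cutting methods do better.

- For the Euclidean norm, see Sikorski, Tsay and Woźniakowski (1993).
- Polynomial query bounds are due to Chen, Li and Yannakakis (2024) for $\ell_\infty$ contractions, and to Haslebacher, Lill, Schnider and Weber (2025) for $\ell_p$ contractions.
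- For recent polynomial-time algorithms, see Daskalakis, Farina and Zhang (2026) and Fearnley (2026).

All these algorithms are built for a prescribed norm. Proposition 4 adapts the argument of Haslebacher et al., and we include it only for comparison. On the other side, hardness is known for general Brouwer maps (Hirsch, Papadimitriou and Vavasis 1989) and for contractions in general metrics (Daskalakis, Tzamos and Zampetakis 2018). We know of no earlier lower bound under (2) that is superpolynomial in the dimension and in $\log\frac1{1-q}$.

Our proof borrows three devices.

- Directions are hidden by random choice, as in Nemirovski (1994) and Woodworth and Srebro (2016).
- The solution is placed at the end of an unpredictable path; compare Bubeck and Mikulincer (2020).
- Time is decomposed into dyadic blocks, as in the counting mechanism of Dwork, Naor, Pitassi and Rothblum (2010).

Two further points have to be settled. First, compressing exponentially many directions into $\mathbb R^n$ creates errors much larger than $1-q$. We absorb them by making the relevant directions sharp vertices of the unit ball. Second, $f$ must send every point closer to $\bar x$ without disclosing these vertices. For this we replace each exposing functional by tests which involve one random direction at a time.

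Section 1 contains the construction and the theorem. Section 2 treats norms that are known exactly or almost exactly. Section 3 discusses the consequences for the choice of $G$, and the limits of the result.

**Notations.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B$ for the Euclidean unit ball, and $t_+=\max\{t,0\}$. The constants $c,C,c_1,C_1,C_2$ below, and those implied by $O(\cdot)$, are absolute.

## 1. Basic results

By *local information* at $x$ we mean anything determined by the restriction of $f$ to an arbitrarily small neighbourhood of $x$. Examples are $f(x)$, Clarke's Jacobian, and directional derivatives of any order.

An *$N$-point method* selects sets $X_0,X_1,X_2,\dots$ of at most $N$ points each. The set $X_r$ may depend, in any measurable way, on random bits and on the local information at the points of $X_0,\dots,X_{r-1}$. Thus $X_r$ contains the approximations proposed after $r$ steps. The method may know all parameters and the distribution of the instances. We take it to be defined for all sequences of answers.

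Fix an integer $N\ge2$, a factor $q\in[1/2,1)$, and a number $\sigma>0$ below a sufficiently small absolute constant. Put

$$L=\lceil\log_2(N/\sigma)\rceil,\qquad \theta=\sigma^2/L,\qquad h=2^{-L}\theta,\qquad \lambda=1-h .$$

Let $m$ be the least positive integer with $\lambda^{m-1}\le q$, and let $K=Nm$. Let $J$ be the least multiple of $2^L$ with $\lambda^{J-K}\le\sigma$. Since $m\le 2+1/h$, we have

$$q\lambda^2<\lambda^m\le q\lambda,\qquad Nh\le\sigma,\qquad \log J=O(L). \tag{1.1}$$

A *block* is a set $I=\{a2^j,\dots,(a+1)2^j-1\}\subset\{0,\dots,J-1\}$ with integers $a\ge0$ and $0\le j\le L$. It is *long* if $j=L$, and *short* otherwise. There are fewer than $2J$ blocks. Put

$$\alpha_I=\sqrt{2/\theta}\quad(I\text{ long}),\qquad \alpha_I=\sqrt{2\sigma/\theta}\quad(I\text{ short}).$$

For $0\le k\le K$, let $P_k$ be the partition of $\{k,\dots,J-1\}$ into maximal blocks. It contains at most one short block of each length. For $I\in P_k$, put $\beta_{k,I}=2\lambda^{\min I-k}/\alpha_I$. Since $\lambda^{2^L}\le e^{-\theta}$, we get

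$$\sum_{I\in P_k}\beta_{k,I}\le\frac{\sqrt{2\theta}}{1-e^{-\theta}}+L\sqrt{2\theta/\sigma}\le \frac M2,\qquad M:=\frac{C_2\sqrt L}{\sigma}, \tag{1.2}$$

with a suitable $C_2\ge1$.

Now let $u_I\in\mathbb R^n$, one for each block, be independent Gaussian vectors with mean zero and covariance $\mathrm{Id}/n$. Define

$$v_i=\sum_{I\ni i}\alpha_Iu_I,\qquad p_i=h\sum_{j<i}\lambda^jv_j,\qquad d_i=h\sum_{j=i}^{J-1}\lambda^{j-i}v_j,\qquad w_k=\sum_{I\in P_k}\beta_{k,I}u_I .$$

Here $0\le i<J$ for $v_i$, and $0\le i\le J$ for $p_i$ and $d_i$. The points $p_i$ form a path from $p_0=0$ to the solution $\bar x:=p_J$, and

$$\bar x-p_i=\lambda^id_i,\qquad d_i-d_{i+1}=h(v_i-d_{i+1}). \tag{1.3}$$

Note that $p_k$ depends only on the $u_I$ with $\min I<k$, whereas $w_k$ depends only on the others.

**Proposition 1.** *There is an event $E$, of probability at least $1-CJ^2\exp(-n\sigma^4/(8L^2))$, on which the following holds for all $I$, all $i$ and all $0\le k\le K$:*

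$$|u_I|\le\tfrac32,\qquad |v_i|\le 3L/\sigma,\qquad |d_i|\le1+O(\sigma),\qquad |w_k|\le1+O(\sigma), \tag{1.4}$$

$$\langle w_k,v_i\rangle=O(\sigma)\quad(i<k),\qquad \langle w_k,v_i\rangle=2\lambda^{i-k}+O(\sigma)\quad(i\ge k), \tag{1.5}$$

$$\langle w_k,d_i\rangle=\lambda^{|i-k|}+O(\sigma). \tag{1.6}$$

*Proof.* First replace the $u_I$ by orthonormal vectors $\hat u_I$ in an auxiliary Euclidean space, and mark the resulting vectors by a hat. Each index lies in one long block and in $L$ short blocks. Hence

$$|\hat v_i|^2=\frac2\theta(1+\sigma L)\le \frac{4L^2}{\sigma^2}.$$

The coefficient of $\hat u_I$ in $\hat d_i$ is $\alpha_Ih\sum_{j\in I,\,j\ge i}\lambda^{j-i}$. By the Cauchy–Schwarz inequality, the blocks of length $b$ together contribute at most

$$\frac{\alpha_I^2h^2b}{1-\lambda^2}=\frac{\alpha_I^2hb}{2-h}$$

to $|\hat d_i|^2$. Summing over the lengths gives $|\hat d_i|^2\le 2(1+\sigma)/(2-h)$. Further,

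$$|\hat w_k|^2\le\frac{2\theta}{1-e^{-2\theta}}+\frac{2\theta L}{\sigma}=1+O(\sigma).$$

If $i<k$, no block of $P_k$ contains $i$, so $\langle\hat w_k,\hat v_i\rangle=0$. If $i\ge k$, exactly one block $I\in P_k$ contains $i$, and

$$\langle\hat w_k,\hat v_i\rangle=2\lambda^{\min I-k}=2\lambda^{i-k}(1+O(\theta)).$$

Therefore

$$\langle\hat w_k,\hat d_i\rangle=(1+O(\theta))\,2h\sum_{j=\max\{i,k\}}^{J-1}\lambda^{2j-i-k}=(1+O(\theta))\big(\lambda^{|i-k|}-\lambda^{2J-i-k}\big).$$

The last power is at most $\lambda^{J-K}\le\sigma$. So all assertions hold for the vectors with a hat.

Let $\Gamma$ be the linear map with $\Gamma\hat u_I=u_I$. For fixed vectors $a,a'$ and $0<t<1$, the tail bound for the $\chi^2$ distribution and polarization give the Johnson–Lindenstrauss estimate

$$\Pr\big\{|\langle\Gamma a,\Gamma a'\rangle-\langle a,a'\rangle|>t|a||a'|\big\}\le4e^{-nt^2/8}.$$

Take $t=\sigma^2/L$. Let $E$ be the event that no pair among the $O(J)$ vectors $\hat u_I,\hat v_i,\hat d_i,\hat w_k$ has such a deviation. Since $t|\hat w_k||\hat v_i|=O(\sigma)$, the assertions follow. ∎

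On $E$ we define $\|\cdot\|$ as the norm with unit ball

$$U=\operatorname{conv}\big(\{\pm d_0,\dots,\pm d_J\}\cup(1-C_1\sigma)B\big),$$

where $C_1$ is a sufficiently large constant. By (1.3) and (1.4),

$$(1-C_1\sigma)B\subset U\subset(1+C_1\sigma)B,\qquad \|p_i-\bar x\|\le\lambda^i. \tag{1.7}$$

The next statement says that $d_k$ is a sharp vertex of $U$, exposed by $w_k$.

**Proposition 2.** *Put $\kappa=c_1\sigma/L$ with a sufficiently small constant $c_1>0$. On $E$, for all $0\le k\le K$,*

$$\langle w_k,d_k-y\rangle\ge\kappa\,|d_k-y|\qquad\text{for all }y\in U. \tag{1.8}$$

*Consequently, if $\|x-\bar x\|\le\lambda^k$, then*

$$\langle w_k,x-p_k\rangle-\kappa|x-p_k|\ \ge\ \tfrac12\big(\lambda^k-\|x-\bar x\|\big). \tag{1.9}$$

*Proof.* The points $y$ satisfying (1.8) form a convex set, so it suffices to check the generators of $U$.

Let $y=d_i$ with $h|i-k|\le1$. We use (1.3), (1.5) and (1.6), and the fact that $\lambda^{1/h}\ge1/3$. If $k\le j<i$, then

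$$\langle w_k,d_j-d_{j+1}\rangle=h\big(2\lambda^{j-k}-\lambda^{j+1-k}+O(\sigma)\big)\ge h/4 .$$

If $i\le j<k$, then

$$\langle w_k,d_{j+1}-d_j\rangle=h\big(\lambda^{k-j-1}+O(\sigma)\big)\ge h/4 .$$

In both cases, summation over $j$ gives $\langle w_k,d_k-d_i\rangle\ge h|i-k|/4$. On the other hand, (1.3) and (1.4) give $|d_k-d_i|\le5h|i-k|L/\sigma$. This proves (1.8) for such $y$.

For the remaining generators we have $|d_k-y|\le3$, and it suffices to show $\langle w_k,d_k-y\rangle\ge\sigma$. By (1.4) and (1.6), the left-hand side is at least

- $1-e^{-1}-O(\sigma)$, if $y=d_i$ with $h|i-k|>1$;
- $1-O(\sigma)$, if $y=-d_i$;
- $C_1\sigma-O(\sigma)$, if $|y|\le1-C_1\sigma$.

The constants in $O(\sigma)$ do not depend on $C_1$. We choose $C_1$ large and then $\sigma$ small, and (1.8) follows.

For (1.9), write $\bar x-x=ry$ with $r=\|x-\bar x\|$ and $y\in U$. By (1.3),

$$x-p_k=(\lambda^k-r)\,d_k+r\,(d_k-y).$$

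The function $a\mapsto\langle w_k,a\rangle-\kappa|a|$ is positively homogeneous and superadditive. It is at least $1/2$ at $d_k$, and it is non-negative at $d_k-y$. This gives (1.9). ∎

We now define $f$. It would not do to use $w_k$ itself, since the answers could then disclose $w_k$, and $w_k$ points almost towards $\bar x$. We test its summands separately.

Put $\zeta=\kappa/M$ and $\rho=h\lambda^K$. For $0\le k\le K$ and $I\in P_k$, define the *test*

$$\tau_{k,I}(x)=\langle u_I,x-p_k\rangle-\zeta\sqrt{|x-p_k|^2+\rho^2},$$

and put

$$\psi(x)=\max_{0\le k\le K}\Big[\lambda^{k+1}-M\max_{I\in P_k}\tau_{k,I}(x)_+\Big]. \tag{1.10}$$

Let $\gamma:\mathbb R\to\mathbb R^n$ satisfy $\gamma(\lambda^i)=p_i$ for $0\le i\le J$, be affine between consecutive nodes, and be constant for $t\le\lambda^J$ and for $t\ge1$. Finally, set

$$T(x)=\gamma\big(q\,\psi(x)\big),\qquad f(x)=x-T(x). \tag{1.11}$$

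These definitions make sense for every outcome of the $u_I$.

**Proposition 3.** *On $E$ we have $\psi(x)\le\|x-\bar x\|$ for all $x$, and $f$ satisfies (2). Moreover, $f$ is a continuous selection of finitely many $C^\infty$ functions, its Euclidean Lipschitz constant is $O(L^{3/2}/\sigma^2)$, and $f(x)=x-\bar x$ near $\bar x$.*

*Proof.* Fix $x$ and $k$. We show that the bracket in (1.10) is at most $\|x-\bar x\|$. This is clear if $\|x-\bar x\|>\lambda^k$.

Otherwise (1.9) applies. By (1.2) we have $\zeta\sum_I\beta_{k,I}\le\kappa$. Hence

$$\begin{aligned}\tfrac12\big(\lambda^k-\|x-\bar x\|\big)&\le\sum_{I\in P_k}\beta_{k,I}\big(\langle u_I,x-p_k\rangle-\zeta|x-p_k|\big)\\&\le\frac M2\Big(\max_{I\in P_k}\tau_{k,I}(x)_++\zeta\rho\Big).\end{aligned}$$

Since $M\zeta\rho=\kappa\rho\le h\lambda^k=\lambda^k-\lambda^{k+1}$, the claim follows.

By (1.7) and convexity, $\|\gamma(t)-\bar x\|\le t_+$ for all $t$. Thus

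$$\|T(x)-\bar x\|\le q\,\psi(x)_+\le q\|x-\bar x\|,$$

which is (2). If $\|x-\bar x\|\le\lambda^J$, then $T(x)=\bar x$.

The tests are $C^\infty$ functions. The function $\psi$ arises from them by finitely many maxima and affine operations, and $\gamma$ is piecewise affine. So $f$ is a continuous selection of the stated kind.

Finally, $\psi$ has Lipschitz constant at most $2M$, and the slopes of $\gamma$ are $0$ and the vectors $-v_i$. Now (1.2) and (1.4) give the bound for $f$. ∎

**Theorem 1.** *Let $N\ge2$, $\ 1/2\le q<1$, $\ 0<\eta\le1/2$, and*

$$n\ \ge\ C\Big(\frac1\eta\log\frac N\eta\Big)^4 .$$

*There is a probability distribution on triples $(f,\bar x,\|\cdot\|)$ in $\mathbb R^n$ with the following properties.*

*(i) Every triple satisfies (2) and $\|\bar x\|\le1$, and $(1-\eta)|x|\le\|x\|\le(1+\eta)|x|$ for all $x$.*

*(ii) Every $f$ is a continuous selection of finitely many $C^\infty$ functions, has Euclidean Lipschitz constant at most $\sqrt n$, and equals $x-\bar x$ near $\bar x$.*

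*(iii) For every $N$-point method, with probability at least $1-1/N$,*

$$\min\{\|x-\bar x\|,\ |x-\bar x|\}\ \ge\ (1-\eta)\,q^r\qquad\text{for all }x\in X_r\text{ and all }0\le r\le N. \tag{1.12}$$

*Proof.* Take $\sigma=c\eta$ with a small constant $c$, and use the above construction conditioned on $E$. Then $L=O(\log(N/\eta))$, so the hypothesis on $n$ makes $n\sigma^4/L^4$ larger than any prescribed constant. Properties (i) and (ii) follow from (1.7) and Proposition 3.

For (iii), we work first with the unconditioned Gaussian vectors. Fix a method. For $0\le r\le N$, let $\mathcal F_r$ be the $\sigma$-algebra generated by its random bits and by the $u_I$ with $\min I<rm$.

*Truncated functions.* Define $\psi_r$ by (1.10), but with $\tau_{k,I}(x)_+$ replaced by $0$ whenever $\min I\ge rm$. A test that is kept has $k\le\min I<rm$. So $\psi_r$ is determined by $\mathcal F_r$.

All tests belonging to $k=rm$ have been removed. Therefore

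$$\psi_r(x)\ge\lambda^{rm+1}\qquad\text{for all }x. \tag{1.13}$$

For $r<N$, put $f_r(x)=x-\gamma(q\psi_r(x))$. By (1.1) and (1.13), we have $q\psi_r\ge\lambda^{(r+1)m}$. Hence $f_r$ involves only those $p_i$ with $i\le(r+1)m$, and it is determined by $\mathcal F_{r+1}$.

*An auxiliary run.* Run the method with the same random bits, but answer its $r$-th set of points with local information on $f_r$ instead of $f$. Call the resulting sets $X_r'$. By induction, $X_r'$ is $\mathcal F_r$-measurable.

Let $x$ be one of the points of $X_r'$, and let $\tau_{k,I}$ be a test with $\min I\ge rm$. The vector $u_I$ is not among the generators of $\mathcal F_r$. It does not enter $p_k$ either, because $k\le\min I$. So $u_I$ is independent of $a=x-p_k$.

Given $a$, the number $\langle u_I,a\rangle$ is Gaussian with mean zero and variance $|a|^2/n$. It follows that

$$\Pr\{\tau_{k,I}(x)\ge0\}\le\Pr\{\langle u_I,a\rangle>\zeta|a|\}\le e^{-n\zeta^2/2}.$$

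Let $E'$ be the event that all these tests are strictly negative, for all $r\le N$ and all $x\in X_r'$. There are $O(N^2J^2)$ cases, and $\zeta=(c_1/C_2)\,\sigma^2L^{-3/2}$. By (1.1) and Proposition 1,

$$\Pr(E\cap E')\ \ge\ 1-e^{O(L)}\exp(-c\,n\sigma^4/L^3)\ \ge\ 1-1/N,$$

provided that $C$ is large. In particular, $\Pr(E'\mid E)\ge1-1/N$.

*The true run.* The tests are continuous and finite in number. Hence, on $E'$, the functions $\psi$ and $\psi_r$ coincide in a neighbourhood of each point of $X_r'$. For $r<N$ the same is then true of $f$ and $f_r$. By induction on $r$, the true run receives the same answers as the auxiliary run, and $X_r=X_r'$.

On $E\cap E'$, Proposition 3, (1.13) and (1.1) now give, for every $x\in X_r$,

$$\|x-\bar x\|\ge\psi(x)=\psi_r(x)\ge\lambda^{rm+1}\ge q^r\lambda^{2r+1}\ge(1-3\sigma)\,q^r .$$

By (1.7), also $|x-\bar x|\ge(1-C_1\sigma)(1-3\sigma)q^r$. This proves (1.12). ∎

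To read the theorem, recall that ALG 1 with $G\equiv\{\mathrm{Id}\}$ and $x^0=0$ attains $\|x^r-\bar x\|\le q^r$ with one function value per step. In the stated range, the best possible worst-case error after $r$ steps thus lies between $(1-\eta)q^r$ and $q^r$.

In terms of an accuracy $\varepsilon\in[q^N,1-\eta)$, every method that succeeds with probability greater than $1/2$ needs at least

$$\frac{\log((1-\eta)/\varepsilon)}{\log(1/q)}$$

steps. For fixed $\eta$ and large $n$, one may take $N=\lfloor\exp(cn^{1/4})\rfloor$. The choice $q=1-1/N$ then makes halving the error cost $\exp(\Omega(n^{1/4}))$ steps.

## 2. Special types of norms

### 2.1. A known norm

The following bound shows that the difficulty in Theorem 1 comes entirely from not knowing the norm. It counts evaluations of $f$ only. The method follows Chen, Li and Yannakakis (2024), and the choice of the query point is a variant of the centerpoint argument of Haslebacher et al. (2025).

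**Proposition 4.** *Let any norm on $\mathbb R^n$ and numbers $q,\varepsilon\in(0,1)$ be given. There is a deterministic method which, for every $f$ satisfying (2) with $\|\bar x\|\le1$, finds $x$ with $\|x-\bar x\|\le\varepsilon$ from $O\big(n^2\log\frac2{(1-q)\varepsilon}\big)$ values of $f$.*

*Proof.* Let $U$ be the unit ball. For a measurable set $Z\subset U$ of positive volume, put

$$Z(x,y)=\{z\in Z:\ \|y-z\|<\|x-z\|\}.$$

We claim that some $x\in2U$ satisfies

$$\operatorname{vol}Z(x,y)\le\frac n{n+1}\operatorname{vol}Z\qquad\text{for all }y. \tag{2.1}$$

Suppose that every $x\in2U$ has a point $y$ violating (2.1). By Fatou's lemma, the same $y$ violates it for all nearby $x$. A partition of unity therefore gives a continuous map $Y$ on $2U$ such that each $Y(x)$ is a convex combination of points violating (2.1) at $x$.

Apply Brouwer's theorem to $Y$ followed by the radial retraction onto $2U$. We obtain $x$ with $Y(x)=sx$, where either $s=1$, or $s>1$ and $\|x\|=2$.

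By Carathéodory's theorem, $n+1$ violating points $y$ suffice to represent $Y(x)$. Their sets $Z(x,y)$ have a common point $z$. By convexity of the norm, $\|sx-z\|<\|x-z\|$. This is impossible for $s=1$. In the other case, the convex function $t\mapsto\|tx-z\|$ is at most 1 at $t=0$ and at least 1 at $t=1$. It is therefore non-decreasing for $t\ge1$, which is again a contradiction. This proves the claim.

The method starts with $Z=U$ and evaluates $f$ at a point $x$ satisfying (2.1). If $\|f(x)\|\le(1-q)\varepsilon$, it stops, and (2) gives $\|x-\bar x\|\le\varepsilon$. Otherwise it replaces $Z$ by $Z(x,T(x))$ and repeats.

In the latter case, (2) gives $\|x-\bar x\|>(1-q)\varepsilon/2$. Hence

$$\|x-\bar x\|-\|T(x)-\bar x\|>2\delta,\qquad \delta:=(1-q)^2\varepsilon/4 .$$

So no point of $U$ within distance $\delta$ of $\bar x$ is ever removed. These points include a translate of $(\delta/2)U$. After $k$ replacements we thus have $(\delta/2)^n\le(n/(n+1))^k$, that is, $k\le n(n+1)\log(2/\delta)$. ∎

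For $\eta=1/100$, $\varepsilon=1/2$ and $1-q=\exp(-cn^{1/4})$, the instances of Theorem 1 can therefore be solved with $O(n^{9/4})$ evaluations once their norm is disclosed.

### 2.2. An almost known norm

The dimension in Theorem 1 grows polynomially in $1/\eta$. Some such growth is necessary.

Let (i) of Theorem 1 hold, and put $s=\lceil4\eta/(1-q)\rceil$. The $s$-fold iterate of $T$ satisfies

$$|T^s(x)-\bar x|\le\frac{1+\eta}{1-\eta}\,e^{-4\eta}\,|x-\bar x|\le e^{-\eta}|x-\bar x| .$$

We may thus apply Proposition 4 to $\mathrm{Id}-T^s$ with the known norm $|\cdot|/2$. The accuracy $\varepsilon$ is reached with

$$O\Big(n^2\Big(1+\frac\eta{1-q}\Big)\log\frac2{\eta\varepsilon}\Big)$$

values of $f$. For $1-q\le\eta$ and $\varepsilon\le\eta$, this is $O(n^2\eta)$ times the number of steps prescribed by the rate $q^k$. Acceleration is therefore possible as soon as $n^2\eta$ is small.

## 3. Some numerical topics

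### 3.1. The choice of G

Under (2), an ideal multifunction always exists. Let $\mathcal A$ be the set of matrices with $\|A-\mathrm{Id}\|\le q$ in the operator norm, and put

$$G^*(x)=\{A\in\mathcal A:\ A(x-\bar x)=f(x)\}.$$

By (2) and the Hahn–Banach theorem, $G^*(x)$ is non-empty. For continuous $f$ its graph is closed, so $G^*$ is upper semicontinuous. All its elements satisfy $\|A^{-1}\|\le1/(1-q)$. Thus $G^*$ meets Kummer's hypotheses with $c=0$, and ALG 1 with $G^*$ ends after one step.

Theorem 1 shows that such a mapping cannot be found efficiently from $f$. Suppose that an element of $G(x^k)$ is determined from earlier data and from local information at no more than $N$ points selected together with $x^k$. Then ALG 1 is an $N$-point method. In the range of Theorem 1, its worst-case error improves on that of the constant choice $G\equiv\{\mathrm{Id}\}$ by at most the factor $1-\eta$.

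This covers Clarke's Jacobian, difference quotients, sampled averages of Jacobians and secant updates. Anderson acceleration and line searches are also covered, with each adaptive trial counted as a step.

### 3.2. Small Lipschitz constants

For the functions of Theorem 1, put $s=\eta/\sqrt n$ and $\tilde f=sf$. The map $\mathrm{Id}-\tilde f$ has Euclidean Lipschitz constant at most $1+\eta$. By convexity of the norm, $\tilde f$ satisfies (2) with $\tilde q=1-s(1-q)$.

Local information on $\tilde f$ and on $f$ is the same. Hence, for $\eta\le1/4$ and $N\ge1/(1-q)$, halving the error still takes $\Omega\big(\eta\,n^{-1/2}/(1-\tilde q)\big)$ steps. The superpolynomial lower bound therefore persists for iteration maps that are almost non-expansive.

### 3.3. What is not proved

Theorem 1 is a statement about the first $N$ steps. Our functions are affine near $\bar x$, so Newton's method with the true derivative ends in one step once it enters that neighbourhood. The theorem shows how long it can take to get there. We do not know whether the exponent $1/4$ is best possible.

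Condition (2), like Kummer's hypothesis, compares each point with $\bar x$ only. We do not claim that $\|T(x)-T(y)\|\le q\|x-y\|$ for all pairs, or that $f$ is injective. Whether such two-point contractions in an unknown norm can be solved with polynomially many evaluations is left open. By Theorem 1, a method achieving this would have to use more than the inequality at the solution, which is all that Proposition 4 needs.

## References

Bubeck, S.; Mikulincer, D. How to trap a gradient flow. COLT (2020).

Chen, X.; Li, Y.; Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. STOC (2024).

Daskalakis, C.; Farina, G.; Zhang, B.H. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863 (2026).

Daskalakis, C.; Tzamos, C.; Zampetakis, M. A converse to Banach's fixed point theorem and its CLS-completeness. STOC (2018).

Dwork, C.; Naor, M.; Pitassi, T.; Rothblum, G.N. Differential privacy under continual observation. STOC (2010).

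Fearnley, J. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217 (2026).

Haslebacher, S.; Lill, J.; Schnider, P.; Weber, S. Query-efficient fixpoints of $\ell_p$-contractions. FOCS (2025).

Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989), 379–416.

Johnson, W.B.; Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26 (1984), 189–206.

Klatte, D.; Kummer, B. Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002).

Kummer, B. Newton's method for non-differentiable functions. In: Guddat, J. et al. (eds.), Advances in Mathematical Optimization. Akademie-Verlag, Berlin (1988), 114–125.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994), 451–463.

Nemirovsky, A.S.; Yudin, D.B. Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

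Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. ICML (2022).

Qi, L.; Sun, J. A nonsmooth version of Newton's method. Math. Programming 58 (1993), 353–367.

Sikorski, K.; Tsay, C.W.; Woźniakowski, H. An ellipsoid algorithm for the computation of fixed points. J. Complexity 9 (1993), 181–200.

Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. NIPS (2016).
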